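# Optimal Separation in Wasserstein Repulsive Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart the components of a Gaussian mixture can be kept if the mixture is to estimate a density accurately. The targets are sub-Gaussian mixtures on $\mathbb R^p$ whose covariances stay above the variance floor of the model. With components $\delta$ apart in Wasserstein distance, the worst-case approximation error is $\exp\{-\Theta(\delta^{-(p+3)})\}$. The exponent $p+3$ becomes $4$ for diagonal covariances and $2$ when the means must be separated. Consequently, a Wasserstein repulsive posterior can keep all components a distance of order $(\log n)^{-1/(p+3)}$ apart while contracting at a nearly parametric rate, and no estimator with a polynomial rate can guarantee a larger order. Under strong repulsion we find the exact power of $\log n$ in the contraction rate. It is strictly smaller for Wasserstein repulsion than for mean repulsion.

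**Keywords:** Repulsive Mixture Model, Wasserstein Metric, Minimum Separation, Posterior Contraction Rate

## 1 Introduction

A Bayesian mixture with independently drawn components often spends several of them on one cluster. Repulsive priors counter this by penalizing components that are close [1–4]. The repulsive Gaussian mixture (RGM) of Xie and Xu [2] measures closeness by the distance between means. The Wasserstein repulsive Gaussian mixture (WRGM) of Huang and Ng [5] uses the Wasserstein distance, so components may also be kept apart through their covariances. In the experiments of [5], the WRGM estimates densities slightly better than the RGM, and its closest means tend to be closer.

The existing theory shows no advantage for the WRGM. Both posteriors contract at rates $(\log n)^t/\sqrt n$, and the exponent in [5] is larger than that in [2]. Neither theorem says how well separated the components are. Both assume that the penalty function vanishes at most linearly, and their proofs use approximating mixtures whose guaranteed separation is a negative power of $n$.

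In this work we ask how much separation is compatible with accurate estimation, and how much of it is gained by using the covariances. The answer is governed by one exponent $\kappa$, which is $2$ for mean repulsion and $p+3$ for Wasserstein repulsion. Components that are $\delta$ apart achieve the error $\exp(-c\delta^{-\kappa})$, and this is optimal up to the constant $c$. A suitable prior, which does not depend on $n$, attains the corresponding separation $(\log n)^{-1/\kappa}$ in the posterior.

Earlier work on approximation by finite Gaussian mixtures restricts the number of components and leaves their spacing free [6–9]. In particular, Ma, Wu and Yang [9] find the sharp number for univariate location mixtures. The error $\exp(-c\delta^{-2})$ for Gaussians of one width on a lattice is the classical saturation error of Maz'ya and Schmidt [10], and our upper bound for mean separation is a form of it. Among recent papers, Duan [11] shows that fixed repulsion radii are incompatible with infinitely many independent atoms, [12] proves consistency for priors that penalize overlap, and [13] studies how the separation of a true finite mixture affects parameter estimation. To our knowledge, the trade-off between separation and accuracy has not previously been determined for components with free covariances.

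Our upper bound superimposes many lattices with different random covariances and chooses nonnegative weights under which their saturation errors cancel. The weights exist by a variant of the isolation lemma [14], combined with the known link between half-space depth and random convex hulls [15]. The lower bounds use Hermite perturbations, as in [16], and Warren's method of counting sign patterns [17].

Section 2 fixes the notation. Section 3 specifies the models and states the results, and Section 4 discusses their limits. The proofs are in Appendix A and the technical lemmas in Appendix B.

## 2 Background and Notations

### 2.1 Background on Gaussian Components

Write $\theta=(m,\Sigma)$, and let $\phi(y|\theta)=\phi(y|m,\Sigma)$ be the density of $N(m,\Sigma)$ on $\mathbb R^p$. The 2-Wasserstein distance between two such laws satisfies
$$W_2^2(\theta,\theta')=\|m-m'\|^2+\operatorname{tr}\big(\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big).\tag{1}$$
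We use two standard identities. The first is the product formula
$$\phi(y|\mu,S)\,\phi(y|z,T)=\phi(z|\mu,S+T)\,\phi\big(y\,|\,V(S^{-1}\mu+T^{-1}z),V\big),\qquad V=(S^{-1}+T^{-1})^{-1}.\tag{2}$$
The second is Poisson summation: for $\eta>0$,
$$\eta^p\sum_{k\in\mathbb Z^p}\phi(y|\eta k,T)=\sum_{\ell\in\mathbb Z^p}\exp(-2\pi^2\eta^{-2}\ell^{\top}T\ell)\,e^{2\pi\mathrm i\,\ell\cdot y/\eta}.\tag{3}$$

### 2.2 Notations

For a mixing measure $F$, let $f_F=\int\phi(\cdot|\theta)\,dF(\theta)$. We put $\phi_s=\phi(\cdot|0,s^2I)$ and $\|\theta-\theta'\|=\|m-m'\|+\|\Sigma-\Sigma'\|_{op}$. The Hellinger distance is $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, so that $H^2\le\|f-f'\|_1\le 2H$.

The observations $y_{1:n}$ are i.i.d. with density $f_0$, and $\mathbb P_0$ and $\mathbb E_0$ refer to their law. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ and the constants in the assumptions.

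## 3 Methodology

### 3.1 Model Specification

Fix $0<\underline\sigma<\overline\sigma$. Let $\mathcal S_{\rm full}$ be the set of symmetric matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$, and let $\mathcal S_{\rm diag}$ be its diagonal members. A model consists of a covariance space $\mathcal S$ and a distance $\rho$ between components. Let $q$ be the number of free covariance parameters on which $\rho$ depends, and put
$$\kappa=\frac{2(p+q)}{p}.\tag{4}$$
Our results hold for each of the repulsive models compared in [5]:

| Model | $\mathcal S$ | $\rho(\theta,\theta')$ | $q$ | $\kappa$ |
|---|---|---|---|---|
| RGM | $\mathcal S_{\rm full}$ or $\mathcal S_{\rm diag}$ | $\lVert m-m'\rVert$ | $0$ | $2$ |
| Diagonal WRGM | $\mathcal S_{\rm diag}$ | $W_2(\theta,\theta')$ | $p$ | $4$ |
| WRGM | $\mathcal S_{\rm full}$ | $W_2(\theta,\theta')$ | $p(p+1)/2$ | $p+3$ |

If $F$ has atoms $\theta_1,\dots,\theta_K\in\mathbb R^p\times\mathcal S$, its *separation* is
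$$\operatorname{sep}(F)=\min_{k<k'}\rho(\theta_k,\theta_{k'}),$$
with $\operatorname{sep}(F)=\infty$ when $K=1$. Let $\mathcal F(\delta)$ be the set of finite mixtures $f_F$ with $\operatorname{sep}(F)\ge\delta$. The number of components is not restricted.

The prior $\Pi$ draws $K\sim p_K$. Given $K$, the weights have the symmetric Dirichlet law $\mathcal D_K(\beta)$. Independently of the weights, the atoms have the density
$$\frac1{Z_K}\,g\big(\operatorname{sep}(F)^2\big)\prod_{k=1}^Kp_m(m_k)\,p_\Sigma(\Sigma_k).\tag{5}$$
Here $g:[0,\infty]\to[0,1]$ is nondecreasing, is positive at some finite point, and has $g(\infty)=1$. The normalizing constant satisfies $Z_K\le Z_1=1$. This is the minimum-type repulsion used for computation in [5].

We do not restrict how fast $g$ vanishes at zero. Thus we allow the hard-core penalty $g(x)=1\{x\ge\delta^2\}$ and the penalty of Petralia, Rao and Dunson [1],
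$$g_\nu(x)=\exp(-x^{-\nu/2}),\qquad\nu>0.\tag{6}$$
The assumptions of [2, 5] exclude both.

### 3.2 Assumptions

Fix $B_1\ge2$, $b_1>0$ and $\sigma_0\in(\underline\sigma,\overline\sigma)$. Let $\mathcal F_0$ be the class of densities $f_0$ satisfying the following conditions.

- **A0.** $f_0=f_{F_0}$, where $F_0$ is a probability measure on $\mathbb R^p\times\mathcal S_{\rm full}$ with $F_0(\|m\|\ge t)\le B_1e^{-b_1t^2}$ for all $t>0$.
- **A1.** $\lambda_{\min}(\Sigma)\ge\sigma_0^2$ holds $F_0$-almost surely.

The conditions on the prior are as follows. We allow $g$ and $p_K$ to depend on $n$, provided the positive constants below do not.

- **B1.** $\beta\in(0,1]$.
- **B2.** $p_m(m)\ge B_2e^{-b_2\|m\|^2}$, and the density $p_\Sigma$ is bounded away from zero on $\mathcal S$.
- **B3.** $p_K(K)/Z_K\ge B_3e^{-b_3K\log K}$ for all $K\ge1$.
- **B4.** $\sum_Kp_K(K)/Z_K\le B_4$.

**Remark 1.** Condition A0 is that of [2, 5]. Condition A1 is additional, and Proposition 1 shows that it cannot be dropped. The normal, truncated inverse-Wishart and zero-truncated Poisson priors of [5] satisfy B2 and B3 for every $g$. Condition B4 is used only where stated. It prevents the factors $1/Z_K$ from undoing the penalty. Both B3 and B4 hold for every $g$ when $p_K(K)\propto Z_K\lambda^K/K!$. This choice is considered in [2], and it corresponds to normalizing a point process jointly over $K$, as in [4].

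### 3.3 Approximation by Separated Mixtures

**Theorem 1.** *There are $c,C,\delta_0>0$ with the following properties.*

*(i) For every $\delta\le\delta_0$ there is a set $\Lambda_\delta\subset\mathbb R^p\times\mathcal S$, with pairwise $\rho$-distances at least $\delta$, such that*
$$\sup_{f_0\in\mathcal F_0}\ \min_{F:\,F(\Lambda_\delta)=1}\|f_F-f_0\|_1\le\exp(-c\delta^{-\kappa}).$$
*The set has at most $C\delta^{-p\kappa}$ points, and their means have norm at most $C\delta^{-\kappa/2}$.*

*(ii) There is a density $f^\circ\in\mathcal F_0$, the same for all the models, such that*
$$\inf_{f\in\mathcal F(\delta)}\|f-f^\circ\|_1\ge\exp(-C\delta^{-\kappa})\qquad\text{for every }\delta\le\delta_0.$$

**Remark 2.** A parameter count explains (4). At accuracy $e^{-L}$, the class $\mathcal F_0$ has about $L^p$ degrees of freedom, and only means of norm $O(\sqrt L)$ matter. That region holds about $L^{p/2}\delta^{-(p+q)}$ separated components. The two numbers agree when $L=\delta^{-\kappa}$.

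The main point is that this count can be attained. The weights must be nonnegative, and a wider Gaussian is already a location mixture of narrower ones, so it is not evident that extra covariances help. Part (i) shows that each covariance parameter is as useful as a mean parameter.

**Proposition 1.** *Let $a=\delta/5$ and $f_0=\frac12\phi(\cdot|ae_1,\underline\sigma^2I)+\frac12\phi(\cdot|-ae_1,\underline\sigma^2I)$, where $e_1$ is the first coordinate vector. For all small $\delta$, every $f\in\mathcal F(\delta)$ satisfies $\|f-f_0\|_1\ge c\delta^8$.*

Without A1, the worst-case error therefore decays at best polynomially in $\delta$.

### 3.4 Posterior Contraction Rate

The next result quantifies the cost of an arbitrary penalty.

**Theorem 2.** *Assume B1–B3. There are $c_*,M>0$ such that the following holds. Put*
$$\delta_n=c_*(\log n)^{-1/\kappa},\qquad n\epsilon_n^2=(\log n)^{p+1}-\log g(\delta_n^2),\tag{7}$$
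*and suppose that $g(\delta_n^2)>0$. Then*
$$\sup_{f_0\in\mathcal F_0}\mathbb E_0\,\Pi\big(H(f_F,f_0)>M\epsilon_n\mid y_{1:n}\big)\to0.$$
*If B4 also holds, then*
$$\sup_{f_0\in\mathcal F_0}\mathbb E_0\,\Pi\big(g(\operatorname{sep}(F)^2)\le e^{-Mn\epsilon_n^2}\mid y_{1:n}\big)\to0.$$

**Corollary 1.** *(i) Assume B1–B3. Either let $g(x)=1\{x\ge\delta_n^2\}$, or let $g=g_\nu$ with $\nu=(p+1)\kappa$ and assume B4. Then, uniformly over $\mathcal F_0$, the expected posterior probability of the event*
$$H(f_F,f_0)\le C\frac{(\log n)^{(p+1)/2}}{\sqrt n}\quad\text{and}\quad\operatorname{sep}(F)\ge c(\log n)^{-1/\kappa}$$
*tends to one.*

*(ii) For every $a>0$ and all large $n$, every finite mixture in the model with $\|f_F-f^\circ\|_1\le n^{-a}$ has $\operatorname{sep}(F)\le C(a\log n)^{-1/\kappa}$.*

**Remark 3.** The rate in (i) is the one known for the unrestricted maximum likelihood estimator of a sub-Gaussian location mixture [7, 8]. The new point is that it survives the largest order of separation that any polynomially accurate estimator can guarantee.

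At $f^\circ$, the WRGM posterior in (i) has minimum Wasserstein distance of exact order $(\log n)^{-1/(p+3)}$. By (ii) for the RGM distance, its closest means are only $O((\log n)^{-1/2})$ apart. These components are therefore separated almost entirely by their covariances, which agrees qualitatively with the experiments of [5].

Stronger repulsion slows the posterior down, and the loss can be identified.

**Theorem 3.** *Assume B1–B4, and let $g=g_\nu$ with $\nu\ge(p+1)\kappa$. Uniformly over $\mathcal F_0$, the posterior contracts in Hellinger distance at the rate $(\log n)^{\nu/(2\kappa)}/\sqrt n$. Conversely, there are $f_{0,n}\in\mathcal F_0$ such that*
$$\mathbb E_{f_{0,n}}\Pi\bigg(H(f_F,f_{0,n})\le\frac{c\,(\log n)^{\nu/(2\kappa)}}{(\log\log n)^{\nu/(p\kappa)}\sqrt n}\ \bigg|\ y_{1:n}\bigg)\to0.$$

**Remark 4.** The exact worst-case power of $\log n$ is thus $\nu/(2\kappa)$. For every $\nu>2(p+1)$, the RGM has the power $\nu/4$. By Theorem 2, the WRGM with the same penalty has a power of at most $\max\{(p+1)/2,\ \nu/(2p+6)\}$, which is strictly smaller. For example, when $p=2$ and $\nu=15$, the exact powers are $15/4$ for the RGM, $15/8$ for the diagonal WRGM and $3/2$ for the WRGM.

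## 4 Discussion

Measuring repulsion in the Wasserstein distance raises the attainable separation from $(\log n)^{-1/2}$ to $(\log n)^{-1/(p+3)}$. For $p\ge2$, full covariances give a strictly larger order than diagonal ones. The proofs use only that $W_2$ is comparable to the Euclidean distance between parameters, so the gain comes from including the covariances in the distance.

The results are asymptotic, and we have not tried to make the constants practical. Separation refers to all components, including those of very small weight. Three questions remain open here. The bounds in Theorem 3 differ by a power of $\log\log n$. For the fixed penalty $g_\nu$, the separation bound and the lower bound on the rate use B4, and we have not proved them for a Poisson $p_K$. Finally, we have not treated the product-type repulsion of [2, 5].

## Appendix A Proofs of Theoretical Results

Lemmas 4–6 and the quoted results (Q1)–(Q3) are stated in Appendix B.

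### A.1 Proof of Theorem 1(i)

Rescaling $y$ multiplies $\rho$ by a constant and preserves $L_1$ distances. In this subsection we may therefore assume that $\underline\sigma<1<\sigma_0$.

Let $\mathcal Q$ be the set of matrices $T=t_0I+E$, where $E$ is symmetric and its $q$ free entries lie in $[0,1]$. Thus $E=0$ for the RGM, and $E$ is diagonal for the diagonal WRGM. The eigenvalues of $T$ lie in $[t_0-p,t_0+p]$. Fix $t_0\ge p+1$ so large that $I-(I+T)^{-1}\in\mathcal S$ for all $T\in\mathcal Q$. Put
$$L=\delta^{-\kappa},\qquad\mathcal U=\{\mu\in L^{-1/2}\mathbb Z^p:\|\mu\|\le\sqrt L\}.$$

By Lemma 5 with $\sigma=1$ and Lemma 4(iv), every $f_0\in\mathcal F_0$ admits weights $v_\mu\ge0$ with
$$\Big\|\sum_{\mu\in\mathcal U}v_\mu\phi(\cdot|\mu,I)-f_0\Big\|_1\le Ce^{-cL}.$$
Take the pairs $(T_j,u_j)$ of Lemma 1 below, and multiply (8) by $\phi(y|\mu,I)$. By (2), the product
$$\phi(y|\mu,I)\,\phi\big(y\,|\,\delta(k+u_j)-T_j\mu,\,T_j\big)$$
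is a positive multiple of $\phi(y|m_{jk},\Sigma_j)$, where
$$m_{jk}=\delta(I+T_j)^{-1}(k+u_j),\qquad\Sigma_j=I-(I+T_j)^{-1}.$$
These parameters do not depend on $\mu$. Summing with the weights $v_\mu$ gives a nonnegative combination of the densities $\phi(\cdot|m_{jk},\Sigma_j)$ within $Ce^{-cL}$ of $f_0$ in $L_1$. By Lemma 4(iv), we may discard the terms with $\|m_{jk}\|>\sqrt L$ and renormalize, at a further cost of $Ce^{-cL}$.

It remains to check the separation. For $k\ne k'$ we have $\|m_{jk}-m_{jk'}\|\ge c\delta$. If $j\ne j'$, then $q\ge1$ and $\rho=W_2$. The identity
$$T_j-T_{j'}=(I+T_j)(\Sigma_j-\Sigma_{j'})(I+T_{j'})$$
gives $\|\Sigma_j-\Sigma_{j'}\|_{op}\ge c\delta$. By Lemma 4(i), all the components are therefore $c\delta$ apart. By Lemma 4(ii), at most $CL^{p/2}\delta^{-p\kappa/2}=C\delta^{-p\kappa}$ of them are retained. Replacing $\delta$ by a constant multiple completes the proof. ∎

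The following lemma supplies the approximate partition of unity used above.

**Lemma 1.** *For all small $\delta$ there are finitely many pairs $(T_j,u_j)\in\mathcal Q\times[0,1)^p$, with $\|T_j-T_{j'}\|_{op}\ge\delta$ for $j\ne j'$, that have the following property. For each $\mu\in\mathcal U$ there is a probability vector $(a_j)$ such that*
$$\sup_y\Big|\sum_ja_j\,\delta^p\sum_{k\in\mathbb Z^p}\phi\big(y\,|\,\delta(k+u_j)-T_j\mu,\,T_j\big)-1\Big|\le Ce^{-cL}.\tag{8}$$

*Proof.* If $q=0$, then $L=\delta^{-2}$, and the single pair $(t_0I,0)$ works by (3).

Let $q\ge1$. Put $\tau=2\pi^2\delta^{-2}$ and $\alpha=2^{-p-3}$. With a small constant $c_1\le1/3$ to be chosen, define
$$N=\lfloor2^{-q-3}\alpha\,\delta^{-q}\rfloor,\qquad R=\lfloor c_1N^{1/p}\rfloor,\qquad\mathcal L=\{\ell\in\mathbb Z^p:0<\|\ell\|_\infty\le R\},\qquad D=|\mathcal L|.$$
Let $X(T,u)\in\mathbb R^D$ list the real and imaginary parts of $e^{-\tau\ell^\top T\ell}e^{2\pi\mathrm i\,\ell\cdot u}$, with one $\ell$ taken from each pair $\pm\ell$ in $\mathcal L$. Draw $(T_j,u_j)$, $j\le N$, independently and uniformly from $\mathcal Q\times[0,1)^p$, and put
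$$X_j^\mu=X(T_j,\,u_j-T_j\mu/\delta).$$
Since $X$ is periodic in $u$, for each fixed $\mu$ these vectors are i.i.d. with the law of $X(T_1,u_1)$.

Lemma 2 below shows that $\mathbb P(\langle x,X_j^\mu\rangle>0)\ge\alpha$ for every $x\ne0$. We have $D\le(3c_1)^pN$. If $c_1$ is small, (Q1) with $\eta=\alpha/2$ therefore shows that, with probability at least $1-8e^{-cN}$,
$$\#\{j:\langle x,X_j^\mu\rangle>0\}\ge\alpha N/2\qquad\text{for all }x\ne0.\tag{9}$$
Since $|\mathcal U|\le(2L+1)^p$ and $N\ge c/\delta$, the probability that (9) holds for all $\mu\in\mathcal U$ tends to one as $\delta\to0$.

Call $j$ *crowded* if $\|T_j-T_{j'}\|_{op}<\delta$ for some $j'\ne j$. The expected number of crowded indices is at most $N^2(2\delta)^q\le\alpha N/8$. With probability at least $1/2$, there are at most $\alpha N/4$ of them. Fix an outcome with both properties, and delete the crowded indices.

For each $\mu$ and each $x\neq0$, some remaining vector satisfies $\langle x,X_j^\mu\rangle>0$. By the separating hyperplane theorem, there is a probability vector $(a_j)$ on the remaining indices with $\sum_ja_jX_j^\mu=0$. By (3), the double sum in (8) equals
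$$\sum_{\ell\in\mathbb Z^p}e^{2\pi\mathrm i\,\ell\cdot y/\delta}\sum_ja_j\,e^{-\tau\ell^\top T_j\ell}\,e^{-2\pi\mathrm i\,\ell\cdot(u_j-T_j\mu/\delta)}.$$
The term $\ell=0$ is $1$, and the terms $\ell\in\mathcal L$ vanish. The others sum in absolute value to at most
$$\sum_{\|\ell\|_\infty>R}e^{-\tau\|\ell\|^2}\le Ce^{-cR^2/\delta^2}.$$
Finally, $R^2/\delta^2\ge c\delta^{-2-2q/p}=cL$. ∎

**Lemma 2.** *Let $q\ge1$, and let $(T,u)$ be uniform on $\mathcal Q\times[0,1)^p$. For all small $\delta$ and every nonzero $x\in\mathbb R^D$,*
$$\mathbb P(\langle x,X(T,u)\rangle>0)\ge2^{-p-3}.$$

*Proof.* For fixed $T$, the function
$$P_T(u)=\langle x,X(T,u)\rangle=\sum_{\ell\in\mathcal L}z_\ell\,e^{-\tau\ell^\top T\ell}e^{2\pi\mathrm i\,\ell\cdot u}$$
is a real trigonometric polynomial with mean zero. The coefficients $z_\ell$ depend only on $x$ and are not all zero. Put $A_\ell=|z_\ell|e^{-\tau\ell^\top T\ell}$. We show that, for most $T$, at most $2^p$ of these amplitudes dominate the others.

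Fix $r\le p$ and all free entries of $T$ except $t=T_{rr}\in[t_0,t_0+1]$. For $0\le k\le R$, let
$$\lambda_k(t)=\max\{\log A_\ell:\ \ell\in\mathcal L,\ |\ell_r|=k\}.$$
Each $\lambda_k$ is either identically $-\infty$ or affine with slope $-\tau k^2$. The sets $I_k=\{t:\lambda_k(t)=\max_{k'}\lambda_{k'}(t)\}$ are intervals that cover $[t_0,t_0+1]$.

For $k'\ne k$ we have $\lambda_k-\lambda_{k'}\ge0$ on $I_k$, and $|k^2-k'^2|\ge(k+1)/2$. Suppose that $t\in I_k$ is at distance at least $2\log D/(\tau(k+1))$ from both ends of $I_k$. It follows that $\lambda_k(t)-\lambda_{k'}(t)\ge\log D$ for all $k'\ne k$. The set of $t$ at which no $\lambda_k$ leads by $\log D$ thus has measure at most
$$\sum_{k=0}^R\frac{4\log D}{\tau(k+1)}\le C\delta^2\log^2(1/\delta).$$

By Fubini's theorem and a union bound, with probability at least $1/2$ there is such a lead for every $r\le p$. Fix such a $T$, and let $A_*=A_{\ell^*}$ be the largest amplitude. Then $A_\ell\le A_*/D$ unless $|\ell_r|=|\ell^*_r|$ for all $r$. Hence
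$$\|P_T\|_\infty\le(2^p+1)A_*\le2^{p+1}A_*.$$
On the other hand, $A_*$ is the modulus of a Fourier coefficient, so $\int|P_T|\ge A_*$. As $P_T$ has mean zero, its positive part has integral at least $A_*/2$. The set $\{u:P_T(u)>0\}$ therefore has measure at least $2^{-p-2}$. ∎

### A.2 Proof of Theorem 1(ii)

We use the notation of Lemma 6. Let $\xi_j$, $j\in\mathbb N_0^p\setminus\{0\}$, be independent and uniform on $[0,1]$. Define
$$\gamma_\xi=\phi_{\sqrt2s}+\phi_s\sum_{j\ne0}\xi_j\,\omega^{|j|}\psi_j(\cdot/s),\qquad f_\xi=\phi_{\sigma_0}*\gamma_\xi.$$
Lemma 6(i) gives $\phi_s|\psi_j(\cdot/s)|\le2^{p/2}e^{3|j|/2}\phi_{\sqrt2s}$. For a small constant $\omega>0$, the second term of $\gamma_\xi$ is therefore at most $\frac12\phi_{\sqrt2s}$ in absolute value, and it integrates to zero. Thus $f_\xi\in\mathcal F_0$ by Lemma 6(iii).

We first bound the probability that $f_\xi$ lies in a small ball. By Lemma 6(ii),
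$$\Delta:=\frac{f_\xi-f_{\xi'}}{f_*}=\sum_{j\ne0}(\xi_j-\xi'_j)(r_*\omega)^{|j|}\chi_j.$$
Orthonormality and Hölder's inequality give
$$(r_*\omega)^{|j|}|\xi_j-\xi_j'|\le\|\Delta\|_{L_1(f_*)}^{1/2}\|\Delta\|_{L_2(f_*)}^{1/2}\|\chi_j\|_{L_4(f_*)}\le C^{|j|}\|f_\xi-f_{\xi'}\|_1^{1/2}.$$
Let $L$ be a large integer. If $f_\xi$ lies in a given $L_1$ ball of radius $8e^{-L}$, then each $\xi_j$ with $0<|j|\le cL$ is confined to an interval of length $e^{-L/4}$. Every such ball therefore has probability at most $\exp(-c_2L^{p+1})$, for a constant $c_2>0$.

Now put $\delta(L)=A_1L^{-1/\kappa}$, where $A_1$ is a large constant. Suppose that some $f\in\mathcal F(\delta(L))$ is within $e^{-L}$ of $f_\xi$. By Lemma 4(iv), its components with $\|m\|>C\sqrt L$ have total weight at most $3e^{-L}$. Removing them and renormalizing moves $f$ by at most $6e^{-L}$. By Lemma 4(ii), at most $K_L=CA_1^{-p\kappa/2}L^p$ components remain.

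Discretize the weights and parameters of these components. By Lemma 4(iii), all such mixtures are covered by $\exp(CK_LL)$ balls of radius $e^{-L}$. Hence
$$\mathbb P\Big(\inf_{f\in\mathcal F(\delta(L))}\|f-f_\xi\|_1<e^{-L}\Big)\le\exp\big\{(CA_1^{-p\kappa/2}-c_2)L^{p+1}\big\}.$$
This is summable in $L$ when $A_1$ is large. By the Borel–Cantelli lemma, almost every $f_\xi$ is at distance at least $e^{-L}$ from $\mathcal F(\delta(L))$ for all large $L$, in each of the models. Let $f^\circ$ be such a density. Given a small $\delta$, take $L=\lceil(A_1/\delta)^\kappa\rceil$. Then $\mathcal F(\delta)\subset\mathcal F(\delta(L))$, and the claim follows. ∎

### A.3 Proof of Proposition 1

Let $\epsilon=\|f-f_0\|_1$. Write $f=\phi_{\underline\sigma}*G$ with $G=\sum_kw_kN(m_k,\Sigma_k-\underline\sigma^2I)$, and let $G_0$ be uniform on $\{\pm ae_1\}$. The characteristic functions of $G$ and $G_0$ differ by at most $C\epsilon$ on $[-2,2]^p$.

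Put $u(z)=1-\prod_r(\sin z_r)/z_r$, so that $u(z)\ge c\min(\|z\|^2,1)$. The nonnegative function $u(z-ae_1)u(z+ae_1)$ is the Fourier transform of a complex measure on $[-2,2]^p$ of total variation at most $4$. It vanishes at $\pm ae_1$, and it is at least $ca^4$ when $\|z\|\ge2a$. Integrating it against $G-G_0$ gives
$$G(\|z\|\ge2a)\le C\epsilon/a^4.$$

If $\|m_k\|>2a$ or $\|\Sigma_k-\underline\sigma^2I\|_{op}>4a^2$, then the $k$th component of $G$ gives this set probability at least $\mathbb P(N(0,1)\ge1)$. Such components thus have total weight at most $C\epsilon/a^4$. Any two of the other components would be within $\rho$-distance $4a+Ca^2<\delta$, so there is at most one. It follows that $f_0$ is within $C\epsilon/a^4$ of a single Gaussian density in $L_1$.

Every Gaussian characteristic function satisfies $|\hat f(e_1)|^4=|\hat f(2e_1)|$. In contrast,
$$|\hat f_0(e_1)|^4-|\hat f_0(2e_1)|=e^{-2\underline\sigma^2}\sin^4a.$$
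Hence $a^4\le C\epsilon/a^4$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Put $L=\log n$ and $\mathcal R_n(f)=\prod_{i\le n}f(y_i)/f_0(y_i)$. All bounds below are uniform over $\mathcal F_0$ and hold for large $n$.

*Step 1: the marginal likelihood.* Apply Theorem 1(i) with $\delta=2\delta_n$, together with Lemma 4(iii). If $c_*$ is small, we obtain $F^*$ with $\|f_{F^*}-f_0\|_\infty\le n^{-5}$. It has weights $w^*$ and $K\le CL^p$ atoms $\theta_k^*$, which are $2\delta_n$ apart and satisfy $\|m_k^*\|\le C\sqrt L$.

Let $U$ be the event that there are $K$ components, that $\|\theta_k-\theta_k^*\|\le n^{-5}$ for all $k$, and that $\|w-w^*\|_1\le n^{-5}$. On $U$ we have $\operatorname{sep}(F)\ge\delta_n$ and $\|f_F-f_0\|_\infty\le n^{-4}$.

The set $\mathcal S$ is convex with nonempty interior in its linear span. By B2, the neighbourhood of each $\theta_k^*$ therefore has mass at least $n^{-C}$ under $p_mp_\Sigma$. By B1, the Dirichlet density is at least $\Gamma(K\beta)/\Gamma(\beta)^K\ge e^{-CK}$. The allowed weights include a copy of the simplex scaled by $n^{-5}/2$, whose volume is $(n^{-5}/2)^{K-1}/(K-1)!$. With B3, these bounds give
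$$\Pi(U)\ge g(\delta_n^2)e^{-CKL}\ge e^{-C_0n\epsilon_n^2}$$
for a constant $C_0$.

By A0 and the Cauchy–Schwarz inequality, $\int\sqrt{f_0}\le C$. Hence $\mathbb P_0(f_0(y_1)<n^{-3})\le Cn^{-3/2}$. With probability at least $1-Cn^{-1/2}$, all the values $f_0(y_i)$ are at least $n^{-3}$. In that case $\mathcal R_n\ge(1-1/n)^n\ge1/4$ on $U$. By Fubini's theorem, for any event $E$ and any test $\varphi$,
$$\mathbb E_0\Pi(E\mid y_{1:n})\le Cn^{-1/2}+\mathbb E_0\varphi+4e^{C_0n\epsilon_n^2}\int_E\mathbb E_{f_F}(1-\varphi)\,d\Pi.\tag{10}$$

*Step 2: tests.* Choose a centred ball $\mathcal B$ of radius $C\sqrt L$ with $\int_{\mathcal B^c}f_0\le n^{-2}$. Let $\bar f$ be the law obtained from $f$ by collapsing $\mathcal B^c$ to one point. Then
$$H^2(\bar f,\bar f_0)\ge H^2(f,f_0)-2/n,\qquad H^2(\bar f,\bar f')\le2\int_{\mathcal B}|f-f'|.$$

Apply Lemma 5 with $\sigma=\underline\sigma/2$ and a large multiple of $L$. Discard the lattice points outside a sufficiently large ball of radius $O(\sqrt L)$. This shows that every density in the model is within $n^{-2}$, in $L_1(\mathcal B)$, of a nonnegative combination of $CL^p$ fixed densities with total weight at most $2$. Discretizing the weights, we find that a set of laws $\bar f$ that are $n^{-1/2}$ apart in $H$ has at most $\exp(CL^{p+1})$ members.

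Take a maximal such set in $\{\bar f_F:H(f_F,f_0)>M\epsilon_n\}$, where $M\ge1$. Its members are at distance at least $M\epsilon_n/2$ from $\bar f_0$. Let $\varphi$ be the maximum of the corresponding tests (Q2), applied to the collapsed observations. Then
$$\mathbb E_0\varphi\le e^{CL^{p+1}-cM^2n\epsilon_n^2},\qquad\sup_{H(f_F,f_0)>M\epsilon_n}\mathbb E_{f_F}(1-\varphi)\le e^{-cM^2n\epsilon_n^2}.$$
For large $M$, (10) gives the first claim of Theorem 2.

*Step 3: separation.* By (5) and B4,
$$\Pi\big(g(\operatorname{sep}(F)^2)\le x\big)\le B_4x.\tag{11}$$
The second claim follows from (10) with $\varphi=0$ and $M>C_0$. ∎

*Proof of Corollary 1.* In both cases of (i), (7) gives $n\epsilon_n^2\le CL^{p+1}$. The hard-core prior enforces the separation directly. For $g_\nu$, Theorem 2 gives $\operatorname{sep}(F)^{-\nu}<Mn\epsilon_n^2\le CL^{\nu/\kappa}$ with expected posterior probability tending to one.

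For (ii), take the constant $C$ of Theorem 1(ii) and put $\delta=(2C/(a\log n))^{1/\kappa}$. Every member of $\mathcal F(\delta)$ is then at distance at least $n^{-a/2}$ from $f^\circ$. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 2, since $n\epsilon_n^2\le C(\log n)^{\nu/\kappa}$.

For the lower bound, put
$$\epsilon=c_3(\log n)^{\nu/(2\kappa)}(\log\log n)^{-\nu/(p\kappa)}n^{-1/2}.$$
Take $f_0=f_{0,n}$ and $\delta$ from Lemma 3 below. Since $\log(1/\epsilon)\sim\frac12\log n$, a small constant $c_3$ gives $\delta^{-\nu}\ge5n\epsilon^2$ for large $n$. By Lemma 3 and (11),
$$\Pi\big(H(f_F,f_0)\le\epsilon/5\big)\le\Pi(\operatorname{sep}(F)<\delta)\le B_4e^{-5n\epsilon^2}.$$

Recall from Appendix B that $f_*=\phi_{\sigma_*}$. Let $U$ be the event that $K=1$ and $\|\theta_1-(0,\sigma_*^2I)\|\le n^{-2}$. Then $\Pi(U)\ge n^{-C}$. With probability tending to one, all $\|y_i\|\le\sqrt n$. In that case $|\log(f_F/f_*)(y_i)|\le C/n$ on $U$.

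Lemma 3 also gives
$$\mathbb E_0\,\mathcal R_n(f_*)^{-1}=\Big(\int f_0^2/f_*\Big)^n\le e^{2n\epsilon^2}.$$
By Markov's inequality, $\mathcal R_n(f_*)\ge e^{-3n\epsilon^2}$ with probability tending to one. Since $\nu/\kappa\ge2$, we have $n\epsilon^2/\log n\to\infty$. Hence $\int\mathcal R_n\,d\Pi\ge e^{-4n\epsilon^2}$ with probability tending to one. As in (10), the expected posterior mass of the ball is at most $o(1)+B_4e^{-n\epsilon^2}$. ∎

The last ingredient is a density that is close to one Gaussian but cannot be approximated much better by a separated mixture.

**Lemma 3.** *There is a constant $A_2$ such that the following holds for all small $\epsilon$. Put $L=\log(1/\epsilon)$ and $\delta=A_2L^{-1/\kappa}(\log L)^{2/(p\kappa)}$. Then some $f_0\in\mathcal F_0$ satisfies $\int(f_0-f_*)^2/f_*\le2\epsilon^2$, and $H(f,f_0)>\epsilon/5$ for all $f\in\mathcal F(\delta)$.*

*Proof.* Let $\mathcal B$ be a centred ball of radius $C\sqrt L$ with $\int_{\mathcal B^c}f_*\le\epsilon^3$. Let $J$ be the set of multi-indices with $|j|$ odd and $|j|\le c_4L$, and put $D=|J|$. By Lemma 6(i), we can fix $c_4$ so small that
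$$\sum_{j\in J}\Big(\sup_{\mathcal B}|\chi_j|+r_*^{-|j|}\|\chi_j\|_{L_4(f_*)}\Big)\le\epsilon^{-1/4}.\tag{12}$$
Then $cL^p\le D\le CL^p$.

*Candidates.* For $a\in\{-1,1\}^J$, put
$$Q_a=\epsilon D^{-1/2}\sum_{j\in J}a_jr_*^{-|j|}\psi_j(\cdot/s),\qquad f_a=\phi_{\sigma_0}*\big(\phi_s(1+[Q_a])\big),$$
where $[x]$ denotes $x$ clipped to $[-\frac12,\frac12]$. The function $[Q_a]$ is odd, so $f_a\in\mathcal F_0$ by Lemma 6(iii).

The map $Q\mapsto\phi_{\sigma_0}*(\phi_sQ)/f_*$ is a conditional expectation, and hence a contraction from $L_2(\phi_s)$ to $L_2(f_*)$. Using $|[x]-x|\le x^2$, Lemma 6(ii) and (12), we obtain
$$\frac{f_a}{f_*}=1+\epsilon D^{-1/2}\sum_{j\in J}a_j\chi_j+e_a,\qquad\|e_a\|_{L_2(f_*)}\le\|Q_a\|_{L_4(\phi_s)}^2\le\epsilon^{3/2}.$$
In particular, $H^2(f_a,f_*)\le\int(f_a-f_*)^2/f_*\le2\epsilon^2$.

*Coefficients.* Define $\Phi(f)=\big(\int_{\mathcal B}\chi_j(f-f_*)\big)_{j\in J}$. Bessel's inequality, Hölder's inequality and (12) give
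$$\|\Phi(f_a)-\epsilon D^{-1/2}a\|\le\epsilon^{3/2}+\epsilon\cdot\epsilon^{-1/4}\Big(\int_{\mathcal B^c}f_*\Big)^{1/4}\le2\epsilon^{3/2}.$$

Suppose that $H(f,f_a)\le\epsilon/5$. Write $f-f_a=(\sqrt f-\sqrt{f_a})(2\sqrt{f_*}+v)$, where $v=\sqrt f+\sqrt{f_a}-2\sqrt{f_*}$ has $\|v\|_2\le4\epsilon$. Apply Bessel's inequality for the orthonormal system $\chi_j\sqrt{f_*}$ to the first part, and (12) to the second. This gives $\|\Phi(f)-\Phi(f_a)\|\le2\epsilon/5+\epsilon^{7/4}$. Therefore
$$\|\Phi(f)-\epsilon D^{-1/2}a\|\le2\epsilon/5+3\epsilon^{3/2}.\tag{13}$$

*Counting.* Let $f\in\mathcal F(\delta)$. For a large constant $C$, its components with $\|m\|>C\sqrt L$ contribute at most $\epsilon^3$ to $f$ at each point of $\mathcal B$. By Lemma 4(ii), there are at most $CA_2^{-p\kappa/2}L^p/\log L$ other components.

Describe each of these by the variables $w\det(2\pi\Sigma)^{-1/2}$, $m$ and $\Sigma^{-1}$. On $\mathcal B$, the exponent of each Gaussian is at most $CL$ in absolute value. Replacing the exponential by its Taylor polynomial of a suitable degree $O(L)$ therefore changes $f$ by at most $C\epsilon^3$ on $\mathcal B$. By (12), there is one polynomial map $P:\mathbb R^d\to\mathbb R^J$, with
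$$\deg P\le CL,\qquad d\le CA_2^{-p\kappa/2}L^p/\log L,$$
such that $\Phi(f)$ is within $\epsilon^2$ of the range of $P$ for every $f\in\mathcal F(\delta)$.

By (Q3), $P$ has at most $\exp(Cd\log L)\le e^{D/16}$ sign vectors when $A_2$ is large. By Hoeffding's inequality, a uniformly random $a$ differs from a given sign vector in fewer than $D/4$ places with probability at most $e^{-D/8}$. Some $a$ therefore differs from all of them in at least $D/4$ places. For this $a$,
$$\|P(x)-\epsilon D^{-1/2}a\|\ge\epsilon/2\qquad\text{for all }x\in\mathbb R^d.$$
For small $\epsilon$, no $f\in\mathcal F(\delta)$ can then satisfy (13). We take $f_0=f_a$. ∎

## Appendix B Technical Lemmas

**Lemma 4.** *Let all covariances lie in $\mathcal S_{\rm full}$.*

*(i) $c\|\theta-\theta'\|\le W_2(\theta,\theta')\le\|m-m'\|+C\|\Sigma-\Sigma'\|_{op}$.*

*(ii) Let $\delta\le1\le t$. A subset of $\mathbb R^p\times\mathcal S$ with pairwise $\rho$-distances at least $\delta$ has at most $Ct^p\delta^{-p\kappa/2}$ points with $\|m\|\le t$.*

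*(iii) The map $\theta\mapsto\phi(\cdot|\theta)$ is Lipschitz into $L_1$ and into $L_\infty$. Any two mixtures satisfy $\|f-f'\|_\infty\le C\|f-f'\|_1^{1/(p+1)}$.*

*(iv) If $f=\sum_kw_k\phi(\cdot|\theta_k)$ with $w_k\ge0$, and $f_0\in\mathcal F_0$, then*
$$\sum_{k:\|m_k\|>t}w_k\le2\|f-f_0\|_1+Ce^{-ct^2}.$$

*Proof.* (i) By (1), it suffices to treat $m=m'=0$. For a coupling $(X,X')$ and a unit vector $v$,
$$|v^\top(\Sigma-\Sigma')v|=\big|\mathbb E[v^\top(X-X')\,v^\top(X+X')]\big|\le2\overline\sigma(\mathbb E\|X-X'\|^2)^{1/2}.$$
For the upper bound, use the coupling $(\Sigma^{1/2}Z,\Sigma'^{1/2}Z)$ with $Z\sim N(0,I)$. The matrix square root is Lipschitz on $\mathcal S_{\rm full}$.

(ii) This follows from (i) by comparing volumes in dimension $p+q=p\kappa/2$.

(iii) The derivatives of $\phi$ in $\theta$ and $y$ are uniformly bounded in both norms. In particular $f-f'$ is $C$-Lipschitz. If $|f-f'|=h$ at some point, then $|f-f'|\ge h/2$ on a ball of radius $ch$, so $\|f-f'\|_1\ge ch^{p+1}$.

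(iv) A Gaussian with $\|m\|>t$ puts at least half of its mass on $\{\|y\|>t\}$. By A0, the mass of this set under $f_0$ is at most $Ce^{-ct^2}$. ∎

**Lemma 5.** *Fix $0<\sigma<\sigma'$ and let $L\ge1$. Suppose that $\lambda_{\min}(\Sigma)\ge\sigma'^2$ holds $F$-almost surely. For $\mu\in L^{-1/2}\mathbb Z^p$, put $v_\mu=L^{-p/2}\int\phi(\mu|m,\Sigma-\sigma^2I)\,dF$. Then, with constants depending on $p$, $\sigma$ and $\sigma'$,*
$$\Big|\sum_\mu v_\mu\phi(y|\mu,\sigma^2I)-f_F(y)\Big|\le Ce^{-cL}f_F(y)\qquad\text{for all }y.$$

*Proof.* By (2),
$$\phi(\mu|m,\Sigma-\sigma^2I)\,\phi(\mu|y,\sigma^2I)=\phi(y|m,\Sigma)\,\phi(\mu|x,V),$$
where $x$ and $V$ do not depend on $\mu$, and $\lambda_{\min}(V)\ge c$. By (3), $L^{-p/2}\sum_\mu\phi(\mu|x,V)=1+O(e^{-cL})$ uniformly in $x$. Now integrate with respect to $F$. ∎

For the lower bounds, let $\psi_j$, $j\in\mathbb N_0^p$, be the Hermite polynomials that are orthonormal for $Z\sim N(0,I)$, and write $|j|=\sum_rj_r$. Fix $s>0$ so small that
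$$\sigma_*:=(\sigma_0^2+s^2)^{1/2}\le\overline\sigma,\qquad\mathbb E\,e^{2b_1s^2\|Z\|^2}\le4/3.$$
Put $r_*=s/\sigma_*$, $f_*=\phi_{\sigma_*}$ and $\chi_j=\psi_j(\cdot/\sigma_*)$. The $\chi_j$ are orthonormal in $L_2(f_*)$.

**Lemma 6.** *(i) $|\psi_j(x)|\le\exp(\sqrt{|j|}\,\|x\|+|j|/2)$. Consequently $|\psi_j(x)|\le e^{3|j|/2+\|x\|^2/4}$ and $\|\chi_j\|_{L_4(f_*)}\le C^{|j|}$.*

*(ii) $\phi_{\sigma_0}*(\phi_s\,\psi_j(\cdot/s))=r_*^{|j|}f_*\chi_j$.*

*(iii) If $\gamma$ is a probability density with $\gamma\le\frac32\phi_{s'}$ for some $s'\le\sqrt2s$, then $\phi_{\sigma_0}*\gamma\in\mathcal F_0$.*

*Proof.* (i) In one dimension, $e^{zx-z^2/2}=\sum_k\psi_k(x)z^k/\sqrt{k!}$. For $k\geq1$, Cauchy's estimate on $|z|=\sqrt k$ and the bound $k!\le k^k$ give $|\psi_k(x)|\le e^{\sqrt k|x|+k/2}$. Multiply over the coordinates and apply the Cauchy–Schwarz inequality. The two consequences follow from $\sqrt{|j|}\|x\|\le|j|+\|x\|^2/4$ and $4\sqrt{|j|}\|x\|\le16|j|+\|x\|^2/4$.

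(ii) We have $\phi_s\,\psi_j(\cdot/s)=(-s)^{|j|}\partial^j\phi_s/\sqrt{j!}$, and convolution commutes with differentiation.

(iii) Markov's inequality gives $\int_{\|m\|\ge t}\gamma\le\frac32\cdot\frac43e^{-b_1t^2}\le B_1e^{-b_1t^2}$. ∎

We also use the following published results.

**(Q1) Vapnik–Chervonenkis inequality** [18, Chapters 12 and 13]. If $X_1,\dots,X_N$ are i.i.d. in $\mathbb R^D$, $N\ge D$ and $\eta>0$, then
$$\mathbb P\Big(\sup_x\big|N^{-1}\#\{j:\langle x,X_j\rangle>0\}-\mathbb P(\langle x,X_1\rangle>0)\big|>\eta\Big)\le8(eN/D)^De^{-N\eta^2/32}.$$

**(Q2) Birgé–Le Cam tests** [19, Section 7]. There is a universal $c>0$ with the following property. For any two laws $f_0$ and $f_1$, some test $\varphi$ based on $n$ observations has both $\mathbb E_{f_0}\varphi$ and $\sup_f\mathbb E_f(1-\varphi)$ at most $e^{-cnH^2(f_0,f_1)}$. The supremum is over all $f$ with $H(f,f_1)\le H(f_0,f_1)/2$.

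**(Q3) Warren's bound** [17], in the form that allows zeros [20]. A list of $D$ real polynomials of degree at most $k$ in $d\le D$ variables takes at most $(8ekD/d)^d$ sign vectors in $\{-1,0,1\}^D$.
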